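# The number of random factors that ranks can detect in an extreme value copula

Claude

*Autonomous unpublished manuscript*

## Summary

The pseudo-observations behind the estimator of Capéraà, Fougères & Genest (1997) can be tied when the dependence function has kinks. This paper determines how much of that information survives ranking. A given $d$-variate extreme value copula is tested against the max-linear model formed from $k\to\infty$ unobserved, independent draws from its spectral distribution. The latter is assumed to have a log-Lipschitz density in log-ratio coordinates, as in the logistic model. For $n$ observations with known or generalised extreme value marginals, the critical order of $k$ is $n^2$. For rank tests, it is shown to be $n^{5/4}$ when $d=2$, $n^{3/2}(\log n)^{1/2}$ when $d=3$, $n^{9/5}$ when $d=4$, and $n^2$ when $d\geqslant5$. Below these orders, a test that counts near ties is consistent. Above them, every rank test is asymptotically powerless.

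*Some key words:* Birthday problem; Copula; Dependence function; Lower bound; Max-linear model; Rank test.

## 1. Introduction

Maxima recorded at neighbouring sites are often described by letting a number of independent factors, such as storm types, act on all sites with different loadings. As the number of factors grows, the model comes to resemble a smooth extreme value distribution. An analyst may then ask how long the data can tell the two apart, and whether the answer depends on what is known about the marginals.

An extreme value copula in dimension $d\geqslant2$ has the form

$$C(u)=\exp\Big[-E\big\{\max_l(-W_l\log u_l)\big\}\Big],\tag{1}$$

where the spectral vector $W$ has nonnegative components with unit means and sum $d$. The dimension is fixed, and the following condition is assumed throughout.

*Condition 1.* The vector $\{\log(W_d/W_l)\}_{l<d}$ has a density $g$ on $\mathbb R^{d-1}$ whose logarithm is Lipschitz.

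This holds when $W/d$ is symmetric Dirichlet. It also holds in the logistic model with any parameter $r>1$, for which $g(v)$ is proportional to $(\prod e^{rx_l})(\sum e^{rx_l})^{1/r-d}\sum e^{-x_l}$ at $x=(v,0)$.

Let the loadings $W^1,\ldots,W^k$ be independent copies of $W$, drawn once and not observed. Given the loadings, let $C_k$ be the copula of

$$Y_l=k^{-1}\max_{1\leqslant j\leqslant k}W^j_l\zeta_j\quad(1\leqslant l\leqslant d),\tag{2}$$

where the $\zeta_j$ are independent unit Fréchet variables. The problem is to test the hypothesis $H_0$ that a random sample of size $n$ has copula $C$ against the hypothesis $H_1$ that it has copula $C_k$, where $k=k_n\to\infty$. Marginals are continuous, and probabilities under $H_1$ include the draw of the loadings. A sequence of tests is called consistent if both error probabilities tend to zero.

In the bivariate case with known marginals, Capéraà et al. (1997) estimated the dependence function $A$ from the variables $Z_i=\log U_i/\log(U_iV_i)$, whose distribution function they showed to be $z+z(1-z)A'(z)/A(z)$. Each factor in (2) gives $A$ a kink, and hence gives $Z_i$ an atom. They left open the use of ranks and the extension to higher dimensions. Genest & Segers (2009) and Gudendorf & Segers (2012) showed, under smoothness conditions, that the estimator keeps its $n^{1/2}$ rate in both settings. Likewise, Gayraud & Tribouley (2009) found that ranks attain the optimal rate for testing fit against sufficiently regular copula densities. Arias-Castro, Huang & Verzelen (2018) studied rank tests for a different sparse alternative, in which a few observations have correlated components. As for model (2), Einmahl, Krajina & Segers (2012) estimated it with $k$ fixed, and Fougères, Mercadier & Nolan (2013) examined its approximation properties. These results do not indicate how large a value of $k$ can be detected.

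This paper shows that the critical order of $k$ for rank tests is

$$k_*=\begin{cases}n^{5/4}&(d=2),\\ n^{3/2}(\log n)^{1/2}&(d=3),\\ n^{9/5}&(d=4),\\ n^2&(d\geqslant5),\end{cases}\tag{3}$$

whereas it is $n^2$ in every dimension when the marginals are known or of generalised extreme value form. In this problem, therefore, ranking costs a power of $n$ exactly when $d\leqslant4$.

Counting coincidences is a familiar way to detect discreteness (Paninski, 2008), and second moment bounds for mixtures are standard (Ingster & Suslina, 2003). The expansion used below is also reminiscent of those for directed polymers (Alberts, Khanin & Quastel, 2014; Caravenna, Sun & Zygouras, 2017). The additional device needed here is Proposition 3·2, which allows a different change of marginals to be applied to each term of the expansion.

Ties are examined in § 2, and two preliminary results are given in § 3. A rank test attaining (3) is defined in § 4. The main result, Proposition 5·1, shows that no rank test improves on this order. Some remaining questions are listed in § 6, and the longer proofs are in the appendices.

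## 2. Motivation

If $U$ has distribution (1), the vector with components $X_l=\log(-\log U_l)$ has marginals $F(t)=1-\exp(-e^t)$ and survival function $e^{-\ell(x)}$, where

$$\ell(x)=E\big(\max_lW_le^{x_l}\big)\geqslant\max_le^{x_l}.$$

It is the componentwise minimum of a Poisson process of events $\eta=(t-\log W_l)_{l\leqslant d}$, in which the values $t$ have intensity $e^t\,dt$ and carry independent copies of $W$.

Under $H_1$, put $X_l=-\log Y_l$. The same description then holds, with the empirical distribution of the loadings in place of the law of $W$, and a function $\ell_k$ in place of $\ell$. Uniform marginals are recovered from $\log(-\log U_l)=X_l+\log\bar W_l$, where $\bar W$ is the mean loading.

Call two points tied if their difference is $\delta(1,\ldots,1)$ for some $\delta$. When $d=2$, this means that they have the same value of $Z$. A tie occurs whenever a single factor produces all the components of two observations.

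**Proposition 2·1.** *Assume Condition 1 and let $k\to\infty$. If $k/n^2\to0$, a consistent test exists when the marginals are known, and also when they are generalised extreme value distributions with unknown parameters. If $k/n^2\to\infty$, then for any given marginals the total variation distance between the laws of the sample under $H_0$ and $H_1$ tends to zero.*

The following heuristic explains (3). Ranking perturbs the difference of two points at distance $\delta$ by about $(\delta/n)^{1/2}$ in each coordinate. At that distance there are about $n^2\delta/k$ true ties, among $n^2\delta(\delta/n)^{(d-1)/2}$ accidental near ties. The squared signal-to-noise ratio is thus

$$k^{-2}n^{(d+3)/2}\delta^{(3-d)/2}.$$

For $d=2$, distant pairs are the most informative. For $d=3$, all dyadic scales contribute equally, which produces a logarithm. For $d=4$, one should reduce $\delta$ until the number of accidental ties is bounded, which happens at $\delta=n^{-1/5}$. For $d\geqslant5$, that number is bounded from the start.

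This reasoning gives no lower bound. A better test might use suspected ties to correct the marginals, and then use the corrected marginals to find further ties.

## 3. Two preliminary results

From now on, $c$ denotes a positive constant that depends only on $d$ and $g$ and may change from line to line. Under Condition 1, the events have intensity

$$\lambda(\eta)=g(v)\gamma(\eta),\qquad v=(\eta_l-\eta_d)_{l<d},\qquad\gamma(\eta)=d\Big/\sum_le^{-\eta_l}.$$

For nonempty $B\subseteq\{1,\ldots,d\}$, let $\lambda_B(x)$ be the integral of $\lambda$ over $\{\eta:\eta_l=x_l\ (l\in B),\ \eta_l>x_l\ (l\notin B)\}$. Grouping the coordinates according to the event that attains their minimum gives the density of $X$ under $H_0$ as

$$f(x)=e^{-\ell(x)}\sum_\pi\prod_{B\in\pi}\lambda_B(x),\tag{4}$$

where $\pi$ runs over the partitions of $\{1,\ldots,d\}$. The same formula holds for discrete spectral distributions, with measures in place of densities (Dombry & Éyi-Minko, 2013).

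Put $\psi(t)=e^{-|t|/d}$ and $\Psi(x)=e^{-\ell(x)/2}\prod_l\psi(x_l)$. It is checked in Appendix 1 that

$$f\leqslant c\Psi,\qquad\gamma e^{-\ell}\leqslant c\Psi,\qquad\Big|\log\frac{f(y)}{f(x)}\Big|\leqslant c|y-x|\{1+\ell(x)\}\quad(|y-x|\leqslant1).\tag{5}$$

A cluster of type $(b,B)$ is a tuple $(x_1,\ldots,x_b)$ of points such that, for each $i$, the difference $x_{il}-x_{1l}$ is the same for all $l\in B$. These tuples form a linear space. Let $\sigma$ be Lebesgue measure in its free coordinates, obtained by omitting the $x_{il}$ with $i\geqslant2$ and $l\in B\setminus\{\max B\}$. Unconstrained tuples are given the type $B=\{d\}$. A Poisson cluster process is the superposition of independent Poisson processes of single points and of clusters. Write $m_b=n^b/k^{b-1}$.

**Proposition 3·1.** *Assume Condition 1. Suppose that $d=2$ and $k/n^{6/5}\to\infty$, or that $d\geqslant3$ and $k/n^{3/2}\to\infty$. Under $H_1$, the configuration formed by a sample of $X$'s of Poisson size with mean $n$ is within $o(1)$ in total variation of a Poisson cluster process with mean measure $nf(x)\,dx$ and the following properties.*

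(i) *If $d=2$, the clusters have types $(b,\{1,2\})$ with $2\leqslant b\leqslant5$.*

(ii) *If $d\geqslant3$, the clusters are pairs, and the intensity of each type with respect to $\sigma$ is at most $cm_2\min\{f(x_1)\Psi(x_2),\Psi(x_1)f(x_2)\}$.*

(iii) *In both cases, the types with $B=\{1,\ldots,d\}$ have intensity*

$$\{1+O(n/k)\}\frac{m_b}{b!}\,g(v)\prod_{i=1}^b\gamma(x_i)e^{-\ell(x_i)},\tag{6}$$

*where $v$ is the common value of $(x_{il}-x_{id})_{l<d}$ and the error is uniform.*

The second result concerns rank statistics in general. Finite signed measures on finite configurations form a commutative Banach algebra under the convolution induced by superposition. Its unit, $1$, is the point mass at the empty configuration. Let $1+D_x$ be the point mass at $\{x\}$. The Poisson process with intensity $nf$ then has law $\Pi=\exp\{n\int D_xf(x)\,dx\}$.

For a function $\phi$ of configurations with $|\phi|\leqslant1$, define

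$$\phi_q(x_1,\ldots,x_q)=\int\phi\;d(D_{x_1}\cdots D_{x_q}\Pi).$$

Clearly $|\phi_q|\leqslant2^q$. With norms taken in $L_2(f^{\otimes q})$, the Fock space isometry of Last & Penrose (2011) states that

$$\sum_{q\geqslant0}\frac{n^q}{q!}\|\phi_q\|^2=\int\phi^2\,d\Pi\leqslant1.\tag{7}$$

**Proposition 3·2.** *Suppose that $|\phi|\leqslant1$ and that $\phi$ is invariant under all maps $T$ acting on each coordinate by an increasing bijection. There are symmetric functions $\Phi_q\geqslant0$ with $\|\Phi_q\|^2\leqslant(2/n)^qq!$ such that*

$$|\phi_q(x_1,\ldots,x_q)|\leqslant\Phi_q(Tx_1,\ldots,Tx_q)\exp\Big\{n\int\frac{(f_T-f)^2}{f}\Big\}$$

*for all $x_1,\ldots,x_q$ and every such $T$ under which the image of $f$ has a density $f_T$.*

To see this, write the image of $\Pi$ as $\Pi\exp\{n\int D_z(f_T-f)(z)\,dz\}$. Invariance gives

$$\phi_q(x)=\sum_{p\geqslant0}\frac{n^p}{p!}\int\phi_{q+p}(Tx,z)\prod_{i=1}^p(f_T-f)(z_i)\,dz.$$

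The Cauchy–Schwarz inequality yields the stated bound with

$$\Phi_q(y)^2=\sum_{p\geqslant0}\frac{(n/2)^p}{p!}\|\phi_{q+p}(y,\cdot)\|^2.$$

The bound on $\|\Phi_q\|$ follows from (7) and $(q+p)!\leqslant2^{q+p}q!\,p!$. Since $\Phi_q$ does not depend on $T$, the map may be chosen at random and in the light of $x$.

## 4. Definition of a rank test

Let $R=k_*/k$ and $\delta_*=k_*/n^2$, so that $m_2\delta_*=R$. Suppose that $R\to\infty$. Observations may be discarded and $k\to\infty$, so after redefining $n$ one may assume that $R\leqslant(\log n)^{1/4}$. One may also assume that the data consist of $d$ auxiliary samples of size $n$ and a main sample of Poisson size with mean $n$. Proposition 3·1 then applies to the main sample.

Let $F_{nl}$ be the empirical distribution function of coordinate $l$ in auxiliary sample $l$. Retain a point $x$ of the main sample if $\tfrac14\leqslant F_{nl}(x_l)\leqslant\tfrac34$ for all $l$, and replace it by the pseudo-observation $y$ with $y_l=F^{-1}\{F_{nl}(x_l)\}$. These pseudo-observations depend only on ranks, and they lie on a bounded grid whose steps are of order $1/n$.

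For grid points $y$ and $y'$, put $\delta=y'_d-y_d$ and $\Delta=\max_l|y'_l-y_l-\delta|$. Let $L=R^{1/(2d)}$, and divide the line into bins of width $w=Ln^{-1/2}$. Define

$$K(y,y')=\begin{cases}1\{y_1-y_2\text{ and }y_1'-y_2'\text{ lie in the same bin}\}&(d=2),\\ |\delta|^{-1}\,1\{|\delta|\geqslant n^{-1/4},\ \Delta\leqslant L(|\delta|/n)^{1/2}\}&(d=3),\\ 1\{|\delta|\leqslant\delta_*,\ \Delta\leqslant L(\delta_*/n)^{1/2}\}&(d\geqslant4).\end{cases}$$

Let $V$ be the sum of $K$ over ordered pairs of distinct retained observations. Let $\bar p(y)$ be the null probability that an observation yields the grid point $y$. Regarding $K$ as a matrix, set

$$S_n=\begin{cases}n^{-3/4}\big\{V-2n\sum_i(K\bar p)(y_i)+n^2\bar p^{\rm T}K\bar p\big\}&(d=2),\\ (n\log n)^{-1/2}\{V-E_0(V)\}&(d=3),\\ V&(d\geqslant4),\end{cases}$$

where the sum is over retained observations and $E_0$ is expectation under $H_0$.

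**Proposition 4·1.** *Assume Condition 1. If $k\to\infty$ and $k/k_*\to0$, the rank test that rejects $H_0$ when $S_n>R^{3/4}$ is consistent.*

## 5. Comparison with arbitrary rank tests

The test of § 4 looks only at pairs and discards part of the data. Nevertheless, the order $k_*$ cannot be improved.

**Proposition 5·1.** *Assume Condition 1. If $k/k_*\to\infty$, the total variation distance between the laws of the array of componentwise ranks under $H_0$ and $H_1$ tends to zero. Hence power minus size tends to zero for every sequence of rank tests, randomised or not.*

For example, take a bivariate logistic model and $k$ of order $n^{3/2}$. With probability tending to one, some of the $Z_i$ coincide under $H_1$, which is impossible under $H_0$. Yet no function of the ranks distinguishes the hypotheses asymptotically.

The proof expands the difference between power and size according to the number of clusters. In a term involving $q$ points, Proposition 3·2 allows the spacings between these points to be perturbed at a cost of $c^q$. This spreads the singular law of the clusters enough for an $L_2$ bound to apply.

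## 6. Discussion

Among the remedies for unknown marginals mentioned by Capéraà et al. (1997) are a parametric model and ranks. For the present problem, the first preserves the critical order and the second does not, unless $d\geqslant5$. The parametric result does rely on exact ties, and so on unrounded data.

The results also bear on simulation. If (2) is used as a substitute for (1), with fresh loadings for each simulated sample, the laws of all rank statistics are reproduced asymptotically when $k/k_*\to\infty$. This fails when $k/k_*\to0$.

Three questions remain. The first is the optimal power when $k/k_*$ has a positive finite limit. The second is the extension to models that violate Condition 1, such as those of Hüsler–Reiss type. The third concerns loadings that are placed deterministically, for which the thresholds may differ. Finally, the test of § 4 depends on $k$ and was designed only to attain (3); its small-sample behaviour has not been studied.

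## Appendix 1

### *Proofs of (5) and of Propositions 3·1 and 2·1*

*The bounds (5).* As $\log\lambda$ is Lipschitz, $\lambda(\eta)$ is at most $c$ times its average over upward shifts, of size at most one, in any chosen set of coordinates. Call this the shift bound. Coordinate $l$ of the events has intensity $e^{\eta_l}$, so the shift bound gives $\lambda_B(x)\leqslant c\min_{l\in B}e^{x_l}$. Also, $\gamma(x)\leqslant d\min_le^{x_l}$. Bounding each minimum by a geometric mean and using $\ell\geqslant\max_l e^{x_l}$, one gets, for every partition $\pi$,

$$e^{-\ell(x)}\prod_{B\in\pi}\min_{l\in B}e^{x_l}\leqslant c\Psi(x).\tag{A1·1}$$

This proves the first two bounds. The third holds because each $\log\lambda_B$ is Lipschitz, as is $\log\ell$.

*A simplified law.* Let $P_k$ be the law of $X$ given the loadings, written as in (4). Define $\tilde P_k$ by replacing $\ell_k$ by $\ell$, and by replacing each singleton factor

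$$\lambda_{k,l}(x)=k^{-1}\sum_jW_l^je^{x_l}\,1\{W_l^je^{x_l}>W_{l'}^je^{x_{l'}}\text{ for all }l'\ne l\}$$

by its mean $\lambda_{\{l\}}(x)$. For a fixed partition, both measures are averages over the labels $j$ of the factors that serve the nonsingleton blocks. Given these labels, they have densities with respect to the measure which uses $e^t\,dt$ for each such block and $dx_l$ for each singleton.

Condition on the loadings with these labels, and put $M=\max_le^{x_l}$. Then

$$E(\ell_k-\ell)^2\leqslant cM^2/k,\qquad E\big(\lambda_{k,l}^{1/2}-\lambda_{\{l\}}^{1/2}\big)^2\leqslant ce^{x_l}/k.$$

The second bound uses $(a^{1/2}-b^{1/2})^2\leqslant(a-b)^2/b$ and the fact that a variable in $[0,d]$ has variance at most $d$ times its mean. The conditioned summands alter $\lambda_{k,l}$ by at most $ce^{x_l}/k$.

The event $\min_l\bar W_l\geqslant\frac12$ has probability tending to one, and on it $\ell_k\geqslant M/2$. Restricted to this event, the squared difference of the root densities has expectation at most $ck^{-1}e^{-M/4}\prod e^{x_l}$, the product being over singletons. Its integral is at most $c/k$, because $M\geqslant e^t/d$ for every nonsingleton block. Summing over partitions gives

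$$\int\{(dP_k)^{1/2}-(d\tilde P_k)^{1/2}\}^2=O_p(1/k).\tag{A1·2}$$

The squared Hellinger distance between two Poisson processes is at most that between their intensities. When $n/k\to0$, one may therefore replace $nP_k$ by $n\tilde P_k$, even jointly with the loadings.

*The case $d=2$.* The process with intensity $n\tilde P_k$ consists of a Poisson process that does not involve the loadings, and of $k$ independent, identically distributed groups, one for each factor. Given its loading, a group is a Poisson process on a diagonal line, with intensity $(n/k)\gamma e^{-\ell}$ and total mass at most $cn/k$.

The total variation distance between a binomial law and the Poisson law with the same mean is at most the success probability (Barbour & Hall, 1984). The number of nonempty groups may thus be made Poisson at cost $O(n/k)$. This gives a Poisson cluster process with mean measure $nf$ and intensities (6).

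Say that a class of clusters is dissolved when it is deleted and its mean measure is added to the intensity of single points. This preserves $nf$, and it costs at most twice the expected number of points concerned. Dissolving all clusters of size at least six costs $O(n^6/k^5)=o(1)$.

*The case $d\geqslant3$.* Let $D=\lfloor d/2\rfloor$. Order the nonsingleton blocks of each partition by their least elements. Then $\tilde P_k$ is the average, over all $D$-tuples of labels, of measures in which the $i$th label serves the $i$th such block. These measures have mass at most some constant $c_0$, and they have mean $f$ when the labels are distinct. The process can therefore be generated by $N$ trials, where $N$ is Poisson with mean $c_0n$. Each trial draws $D$ uniform labels and returns either one point or nothing.

With probability $1-O(n/k+n^3/k^2)$, no trial repeats a label or takes part in two coincidences of labels. Let $N'$ be the number of coincidences between trials. Their indicators are pairwise independent, and each is independent of the family of those with which it shares no draw. By Theorem 1 of Arratia, Goldstein & Gordon (1989), the law of $N'$ given $N$ is within $O(N^3/k^2)$ of the Poisson law with mean $D^2N(N-1)/(2k)$.

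Since $m_2^2/n\to0$, this mean may be replaced by $D^2c_0^2m_2/2$, and then $(N-2N',N')$ by $(N,N')$, at total cost $o(1)$. The isolated trials and the coinciding pairs now form independent Poisson processes. The intensity of single points differs by at most $cm_2f$ from the one that makes the mean measure $nf$. Changing it costs $O(m_2^2/n)$ in squared Hellinger distance.

It remains to bound the intensity of pairs, which is $m_2/2$ times a finite sum of components. If either trial leaves the common label unused, the component is at most $f(x_1)f(x_2)$. Otherwise the common factor serves a block $B_1$ of $x_1$ and a block $B_2$ of $x_2$. It does so through events $\eta$ and $\eta'=\eta+\delta(1,\ldots,1)$, whose joint intensity is $\lambda(\eta)\gamma(\eta')\,d\eta\,d\delta$. The pair has type $B_1\cap B_2$, or is unconstrained if this set has fewer than two elements.

The density of this component with respect to $\sigma$ is the product of three terms: $e^{-\ell(x_1)-\ell(x_2)}$, the factors in (4) for the other blocks, and an integral of $\lambda(\eta)\gamma(\eta')1\{\eta\geqslant x_1,\eta'\geqslant x_2\}$. The integral is over the coordinates outside $B_1\cup B_2$, and also over $\delta$ if $B_1\cap B_2$ is empty. In the latter case, $\delta$ may be exchanged for one coordinate of $\eta$ in $B_2$.

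Now $\gamma(\eta')\leqslant d\min_{l\in B_2}e^{x_{2l}}$. The shift bound, applied in the coordinates of $B_2\setminus B_1$ not already integrated, shows that what remains of the integral is at most $c\lambda_{B_1}(x_1)$. By (4) and (A1·1), the density is at most $cf(x_1)\Psi(x_2)$. Symmetry gives (ii), and taking $B_1=B_2=\{1,\ldots,d\}$ gives (iii). This proves Proposition 3·1.

*Proof of Proposition 2·1.* Let $k/n^2\to0$. After discarding observations, one may suppose that $k/n^{3/2}\to\infty$. By (6), the number of disjoint tied pairs tends to infinity in probability under $H_1$. There are no ties under $H_0$, which settles the case of known marginals.

For generalised extreme value marginals, reject if some value of the $3d$ parameters produces seven disjoint tied pairs. The data are a smooth function of these parameters and of the standardised points. The rejection region is thus a finite union of smooth images of sets of dimension $3d+nd-7(d-1)<nd$, and it has probability zero under $H_0$.

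Now let $k/n^2\to\infty$. It suffices to treat a Poisson sample size, since a sample of mean size $2n$ contains $n$ points with probability tending to one. Use (A1·2) and the construction by trials, which is also valid for $d=2$. With probability tending to one, all labels are distinct, so the law of the output is within $o(1)$ of $\Pi$.

Only $O_p(n)=o_p(k^{1/2})$ loadings have been used. Standardised sums of bounded, independent, identically distributed vectors with a density converge in total variation to a normal law (Bhattacharya & Ranga Rao, 1976, § 19). Applied to the unused loadings, in the hyperplane that contains them, this shows that $\bar W$ and the output are within $o(1)$ of being independent. By (5), the standardising shift $\log\bar W=O_p(k^{-1/2})$ then costs $O_p(n/k)$ in squared Hellinger distance. ∎

## Appendix 2

### *Proof of Proposition 4·1*

Under $H_1$, the variables $e^{X_l}$ in auxiliary sample $l$ are exponential with rate $\bar W_l=1+O_p(k^{-1/2})$. As $n/k\to0$, they may be replaced by standard exponentials that are independent of the loadings. Under either hypothesis, the main sample may then be taken to be an independent Poisson cluster process with mean measure $nf$ and clusters of at most five points. Single points are counted as clusters here.

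*Cell probabilities.* Let $p(y)$ be the mass that $f$ gives to the cell mapped to $y$. On the exponential scale, the auxiliary order statistics are $\sum_{i\leqslant a}E_{li}/(n-i+1)$, with independent standard exponential $E_{li}$. Except with exponentially small probability, all retained cells lie in a fixed compact cube on which the density is Lipschitz. Replace that density by a bounded, nonnegative Lipschitz extension in the definition of $p$. This changes the centring constants by exponentially small amounts.

Each $p(y)$ is a product of $d$ spacings and an average of the density. In every fixed moment norm, therefore, $p(y)=O(n^{-d})$. In the same sense, $\partial p(y)/\partial E_{li}$ is $O(n^{-d})$ if $E_{li}$ defines a side of the cell, and $O(n^{-d-1})$ otherwise.

The Poincaré inequality for exponentials states that $\operatorname{var}(Q)\leqslant4\sum E(\partial Q/\partial E_{li})^2$ (Bobkov & Ledoux, 1997). Combined with Minkowski's inequality, it gives

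$$\operatorname{var}(p^{\rm T}Kp)\leqslant c\kappa^2/n,\qquad\kappa=\max_yn^{-d}\sum_{y'}K(y,y').\tag{A2·1}$$

For $d=2$, it shows in the same way that the total mass $p_a$ of bin $a$ has variance $O(w^2/n)$. Its mean $\bar p_a$ is $O(w)$.

*Pairs from different clusters.* Write $V=V_0+V_1$, where $V_1\geqslant0$ collects the pairs within clusters. Under $H_0$, $V_1=0$. Given the auxiliary samples, $V_0$ is the sum of $n^2p^{\rm T}Kp$, the centred sum of $2n(Kp)(y_i)$, and a compensated double Poisson integral. By the Cauchy–Schwarz inequality within clusters, the double integral has variance at most $50n^2\sum K(y,y')^2p(y)p(y')$, and any sum $\sum_iu(y_i)$ has variance at most $5n\sum u(y)^2p(y)$.

If $d\geqslant4$, then

$$E(V_0)\leqslant cn^2\delta_*(L^2\delta_*/n)^{(d-1)/2}\leqslant cL^{d-1}.$$

If $d=3$, counting grid points gives $\kappa\leqslant cL^2/n$ and $n^{-6}\sum K^2\leqslant cL^2(\log n)/n$. By (A2·1), the three terms of $V_0$ have variances $O(L^4n)$, $O(L^4n)$ and $O(L^2n\log n)$.

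If $d=2$, the centring in $S_n$ replaces $p$ by $p-\bar p$ in the first two terms. The first becomes $n^2\sum_a(p_a-\bar p_a)^2=O_p(nw)$, which also shows that $\max_ap_a=O_p(w)$. The other two then have conditional variances $O_p(n^2w^2)$ and $O_p(n^2w)$.

Let $s_n$ equal $n^{3/4}$, $(n\log n)^{1/2}$ or $1$ according as $d=2$, $d=3$ or $d\geqslant4$. In all cases and under both hypotheses,

$$S_n=V_1/s_n+O_p(R^{1/2}).\tag{A2·2}$$

*Tied pairs.* Let $\alpha=F_{nl}-F$, and let $t$ and $t+\delta$ lie in $F^{-1}([\frac13,\frac23])$. When $\|\alpha\|_\infty\leqslant\frac1{12}$, Taylor's formula shows that the difference of their pseudo-observations is

$$\delta+O\big\{|\alpha(t+\delta)-\alpha(t)|+|\delta|\,\|\alpha\|_\infty+\|\alpha\|_\infty^2\big\}=\delta+O_p\{(|\delta|/n)^{1/2}+n^{-1}\},$$

with probability bounds that are uniform in $t$ and $\delta$. On the corresponding cube, the intensity (6) of tied pairs is of exact order $m_2$.

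For $d\geqslant4$, consider the tied pairs in this cube with $|\delta|\leqslant\delta_*/2$. Their number is Poisson with mean of order $R$. Since $L\to\infty$, each is counted with probability $1-o(1)$.

For $d=3$, consider those with $|\delta|\geqslant2n^{-1/4}$. The sum of their values $1/|\delta|$ has mean of order $m_2\log n=Rs_n$ and variance $O(m_2n^{1/4})=o(R^2s_n^2)$. Each has $K\geqslant1/(2|\delta|)$ with probability $1-o(1)$.

For $d=2$, the number of tied pairs in the cube is of order $m_2=Rs_n$. A pair is missed only if $v$ is within $O_p(n^{-1/2})$ of the edge of a bin, which has probability $o(1)$.

By Markov's inequality, the weighted proportion missed is $o_p(1)$ in each case. Thus $V_1\geqslant Rs_n/c$ with probability tending to one under $H_1$, and (A2·2) completes the proof. ∎

## Appendix 3

### *Proof of Proposition 5·1*

Proposition 2·1 covers $d\geqslant5$, so let $d\leqslant4$ and $R=k_*/k\to0$. Averaging a rank test over the ordered subsamples of size $n$ from a Poisson sample of mean size $2n$ gives an invariant function $\phi$ of configurations, set to zero if there are too few points. After renaming $2n$ as $n$, it suffices to compare $\int\phi\,d\Pi$ with the expectation of $\phi$ under the process of Proposition 3·1, uniformly over invariant $\phi$ with $|\phi|\leqslant1$.

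*Step 1: Expansion.* If $d=2$, then $m_b=R^{b-1}n^{(5-b)/4}$. Dissolve the clusters of size five, and those of size $b=3$ or $4$ for which $g(v)<n^{-(5-b)/4}$. If $d\geqslant3$, dissolve the pairs with $|B|\geqslant2$ whose common difference on $B$ satisfies $|\delta|<\delta_*$. By (5) and Proposition 3·1, these changes cost $O(R)$.

A cluster contributes $\prod_i(1+D_{x_i})-1$ to the logarithm of the law of the process. The terms of degree one add up to $n\int D_xf(x)\,dx$. The law is therefore

$$\Pi\exp\Big(\sum_\tau\int D_{x_1}\cdots D_{x_b}\,\rho_\tau\,d\sigma\Big),$$

where $\tau=(b,B)$ ranges over finitely many types with $2\leqslant b\leqslant4$, and $\rho_\tau$ is the intensity of the corresponding subtuples of clusters. Put $K_2=1$ and $K_3=K_4=n^{1/2}$. Then

$$\int\rho_\tau\,d\sigma\leqslant cm_b,\qquad\rho_\tau^2\leqslant cm_b^2K_b\prod_{i=1}^bf(x_i)\Psi(x_i).\tag{A3·1}$$

For $d\geqslant3$, this follows from part (ii) of Proposition 3·1. For $d=2$, it follows from (5), (6), the inequality $f\geqslant g\gamma e^{-\ell}$, and the fact that $g^{2-b}\leqslant K_b$ on the remaining clusters.

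Expand the exponential. The difference of the two expectations is a sum of terms

$$\mathcal T=\Big(\prod_\tau j_\tau!\Big)^{-1}\int\phi_q\,\rho\,d\sigma,$$

one for each choice of multiplicities $j_\tau$ with $j=\sum j_\tau\geqslant1$. Here $q=\sum bj_\tau$ lies between $2j$ and $4j$, and $\rho$ and $\sigma$ now denote products over the $j$ clusters. Since $\prod j_\tau!\geqslant(q/c)^j$,

$$|\mathcal T|\leqslant c^j\prod_{\text{clusters}}(m_b/q).\tag{A3·2}$$

It will be shown that $|\mathcal T|\leqslant(cR)^j$, so that the terms sum to $O(R)$. For $q>1/\delta_*$, this follows from (A3·2). Assume henceforth that $q\leqslant1/\delta_*\leqslant n^{3/4}$.

*Step 2: A random change of marginals.* Put $\theta=(nq)^{-1/2}$ and $a_0=\min(\theta/q,1/n)$, and define

$$a(s)=\max\big[a_0,\min\{s,(s/n)^{1/2},\theta\}\big],\qquad\omega(s)=\theta/a(s).$$

The function $a$ is nondecreasing and $a(s)/s$ is nonincreasing. Also, $\omega\geqslant1$, with equality for $s\geqslant1/q$.

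Given $x=(x_1,\ldots,x_q)$, treat the coordinates independently as follows. Let $t_1<\cdots<t_q$ be the ordered values of coordinate $l$, which are distinct for $\sigma$-almost all $x$. Put $s_1=\infty$ and $s_i=t_i-t_{i-1}$. Move $t_i$ by $e_i=e_{i-1}+\Delta_i$, where $e_0=0$ and the $|\Delta_i|$ are independent and uniform on $[0,a(s_i)/2]$. Take $\Delta_i$ negative if $e_{i-1}>0$ and $s_i\geqslant a_0$, and positive otherwise. Then

$$-\theta/2\leqslant e_i\leqslant\theta/2+qa_0/2\leqslant\theta.$$

The new spacings $s_i'$ are positive, and $\frac12\leqslant a(s_i')/a(s_i)\leqslant\frac32$.

Extend this displacement to a piecewise linear map $T_l$. For $i\geqslant2$, spread $\Delta_i$ evenly over a subinterval of $(t_{i-1},t_i)$ of length $u_i=\min(s_i,1/q)$, and use slope one elsewhere. All slopes are at least $\frac12$, and

$$\int\{(T_l^{-1})'-1\}^2=\sum_{i\geqslant2}\frac{\Delta_i^2}{u_i+\Delta_i}\leqslant\frac qn.$$

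Indeed, $\Delta_i^2\leqslant u_i/(4n)$ when $s_i\geqslant a_0$, and $0\leqslant\Delta_i\leqslant1/n$ otherwise. As the marginal densities of $f$ are bounded, (5) gives $\int(f_T-f)^2/f\leqslant c(\theta^2+q/n)\leqslant cq/n$ for large $n$.

Let $p(y\mid x)$ be the density of $y=Tx$. Proposition 3·2 yields

$$\int|\phi_q|\rho\,d\sigma\leqslant c^q\int\Phi_q(y)G(y)\,dy,\qquad G(y)=\int p(y\mid x)\rho(x)\,\sigma(dx).\tag{A3·3}$$

Let $\nu=\sum(b-1)(|B|-1)$ be the number of linear constraints on $x$. Let $\Omega(x)$ be the product of $\omega(s)$ over all spacings in the coordinates $l<d$. Then

$$\int p(y\mid x)\,\sigma(dx)\leqslant c^q\theta^{-\nu}\Omega(y).\tag{A3·4}$$

To prove this, perturb the lowest value and each spacing $s_i'$ of $y$ independently and uniformly by at most $a(s_i')$, in every coordinate. As a function of $x$, $p(y\mid x)$ is at most $6^{dq}$ times the resulting probability density.

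Integrate that density over the coordinates $l=1,\ldots,d$ in turn. Given the higher coordinates, the constraints at stage $l$ fix some linearly independent differences between points of a cluster. These differences are integer combinations of spacings, so their matrix has a maximal square submatrix with determinant at least one in absolute value. Solving for the corresponding spacings bounds the integral by the product of their values $1/a(s_i')=\omega(s_i')/\theta$. No constraint is left at stage $d$. Since $\omega\geqslant1$, (A3·4) follows.

*Step 3: Symmetrisation.* As $\Phi_q$ is symmetric, $G$ may be replaced in (A3·3) by its average $\bar G$ over permutations of the $q$ points. Let $r(y)$ be the proportion of permutations of $y$ at which $G$ is positive. The Cauchy–Schwarz inequality gives

$$\int\frac{\bar G^2}{f^{\otimes q}}\leqslant\int\frac{rG^2}{f^{\otimes q}},\qquad G(y)^2\leqslant\int p(y\mid x)\,\sigma(dx)\int p(y\mid x)\rho(x)^2\,\sigma(dx).$$

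If $p(y\mid x)>0$, then $\Omega(y)\leqslant c^q\Omega(x)$, and (5) gives $\Psi(x_i)f(x_i)/f(y_i)\leqslant c\prod_l\psi(x_{il})$ for large $n$.

Let $\mu(dx)=\prod_{i,l}\psi(x_{il})\,\sigma(dx)$. When $d\geqslant3$, restrict this measure to $|\delta|\geqslant\delta_*$ for each pair with $|B|\geqslant2$. By (A3·1) and (A3·4),

$$\int\frac{\bar G^2}{f^{\otimes q}}\leqslant c^q\prod_{\text{clusters}}(m_b^2K_b)\;E_\pi\int\theta^{-\nu}1_\pi(x)\Omega(x)\,\mu(dx).\tag{A3·5}$$

Here $\pi$ is a uniform permutation, and $1_\pi(x)$ indicates that the permuted $x$ is within $2\theta$, in the maximum norm, of the space defined by the constraints.

The original clusters and their images under $\pi$ form two partitions of the $q$ indices. Let $h$ be the number of connected components of their union. For every $i\geqslant1$,

$$\operatorname{pr}(h=i)\leqslant4^j/i!\leqslant c^qq^{-i}.\tag{A3·6}$$

To see this, number the components in any of the $i!$ ways. Let component $a$ contain $j_a$ original clusters, $j_a'$ images and $q_a$ indices. There are at most $4^j$ choices of the vectors $(j_a)$ and $(j_a')$, and then at most $(j!/\prod j_a!)(j!/\prod j_a'!)$ allocations of clusters and images. Each allocation has probability at most $\prod q_a!/q!$. Since $q_a\geqslant j_a+j_a'$, the multinomial coefficient $q!/\prod q_a!$ is at least the product of the other two. This proves (A3·6).

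Fix $\pi$. Order the original clusters so that each one, except the first in its component, has a point lying in a common image cluster with a point of an earlier one. Put

$$J(z,z')=\sum_{B\neq\varnothing}\theta^{d-|B|}\,1\big\{|(z_l-z_l')-(z_{l'}-z_{l'}')|\leqslant8\theta\text{ for all }l,l'\in B\big\}.$$

Then $\theta^{-\nu}1_\pi(x)$ is at most $\theta^{-(q-j)(d-1)}$ times the product of $J$ over these $j-h$ links. For $d\geqslant3$, this holds because different links use different image pairs. For $d=2$, it holds because every cluster has $|B|=d$.

List the points in this order of clusters. Let $g_{il}$ be the distance in coordinate $l$ from point $i$ to the nearest earlier point, with $g_{1l}=\infty$. Inserting a point into a spacing leaves one piece of at least half its length, and $\omega(s/2)\leqslant2\omega(s)$. Hence

$$\Omega(x)\leqslant c^q\prod_i\prod_{l<d}\omega(g_{il}).$$

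Let $\beta_0$ bound the integral of the factors $\omega(g_{il})$ belonging to one cluster, with respect to its part of $\mu$, uniformly in the earlier points. Let $\beta_1$ be the corresponding bound when a link $J$ to an earlier point is included. Integrating from the last cluster to the first gives $\beta_0^h\beta_1^{j-h}$. By (A3·6), its expectation is at most $c^qq^{-j}(\beta_0+q\beta_1)^j$. Combining this with (A3·3), (A3·5) and $\|\Phi_q\|^2\leqslant(2q/n)^q$, one gets

$$\mathcal T^2\leqslant c^j\prod_{\text{clusters}}\alpha_b,\qquad\alpha_b=m_b^2K_b\,(q/n)^b\,q^{-3}\,(nq)^{(b-1)(d-1)/2}(\beta_0+q\beta_1).\tag{A3·7}$$

*Step 4: Bounds for one cluster.* Let $I_p=1+q\int_0^{1/q}\omega(s)^p\,ds$, which increases with $p$. For a set $\mathcal E$ of at most $q$ numbers, the integral of $\omega\{\operatorname{dist}(t,\mathcal E)\}^p$ against any fixed bounded integrable function is $O(I_p)$.

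One has $\omega(s)=(qs)^{-1/2}$ on $[1/n,1/q]$, and $\omega(s)=\theta/\max(s,a_0)$ below $1/n$. Thus $I_1\leqslant c(1+q\theta\log n)\leqslant c$, and for fixed $p>1$,

$$I_p=O\Big\{1+\int_{q/n}^1u^{-p/2}\,du+q^p\theta+(q/n)^{1-p/2}\Big\}.$$

Since $q\leqslant1/\delta_*$, it follows that

$$I_{4/3}\leqslant c,\quad I_2\leqslant cn^{1/4}\quad(d=3);\qquad I_{3/2}\leqslant c,\quad I_3\leqslant c(n/q)^{1/2}\quad(d=4).$$

For $\beta_1$, write each point of the cluster as $x_i=(v_i,0)+t_i(1,\ldots,1)$. The constraints and $J$ involve only the $v_i$, and $\prod_l\psi(x_{il})\leqslant\exp\{-(|t_i|+|v_i|)/c\}$. Integrate over the $t_i$ in reverse order. By Hölder's inequality, each integration contributes at most $cI_{d-1}$. The remaining integral of $J$ is at most $c\sum_B\theta^{d-|B|}\theta^{|B|-1}$. One may therefore take

$$q\beta_1\leqslant cq\,\theta^{d-1}\max_bI_{d-1}^{\,b}\leqslant c,$$

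since $b=2$ when $d\geqslant3$. For $d=2$, the same argument without $J$ gives $\beta_0\leqslant c$.

For $\beta_0$ when $d\geqslant3$, fix the common difference $\delta$ of the pair on $B$. The integral then factorises over coordinates. A coordinate outside $B$ contributes at most $cI_1^2$. If $d\in B$, coordinate $d$ contributes a bounded, integrable function of $\delta$, which settles the case $B=\{d\}$.

Otherwise, let $s=|B\setminus\{d\}|$, so that $1\leqslant s\leqslant d-1$. For $l\in B\setminus\{d\}$, put $u(t)=\omega\{\operatorname{dist}(t,\mathcal E_l)\}\psi(t)$, where $\mathcal E_l$ consists of the earlier values of coordinate $l$. This coordinate contributes at most

$$\int u(t)u(t+\delta)\,dt+c\,\omega(|\delta|)\psi(\delta)^{1/2}.$$

By Young's inequality, the first term has $L_s(d\delta)$ norm at most $\|u\|_{2s/(s+1)}^2\leqslant c$, the norms here being Lebesgue norms. Hölder's inequality in $\delta$ now gives

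$$\beta_0\leqslant c+c\int_{\delta_*}^1(q\delta)^{-(d-1)/2}\,d\delta\leqslant\begin{cases}c\log n&(d=3),\\ c(1+q^{-3/2}n^{1/10})&(d=4).\end{cases}$$

*Step 5: Conclusion.* For $d=3$, (A3·7) gives $\alpha_2\leq cm_2^2(\log n)/n=cR^2$. For $d=4$, one has $m_2=Rn^{1/5}$ and $q\leqslant n^{1/5}$, so that

$$\alpha_2\leqslant cR^2n^{-1/10}q^{1/2}(1+q^{-3/2}n^{1/10})\leqslant cR^2.$$

For $d=2$,

$$\alpha_2\leqslant cR^2q^{-1/2},\qquad\alpha_3\leqslant cR^4qn^{-1/2},\qquad\alpha_4\leqslant cR^6q^{5/2}n^{-3/2}.$$

All three are at most $cR^2$ if $q\leqslant n^{1/2}$. If $n^{1/2}<q\leqslant n^{3/4}$, multiply (A3·7) by (A3·2) to get $|\mathcal T|^3\leqslant c^j\prod(\alpha_bm_b/q)$. The factors for $b=2,3,4$ are at most

$$cR^3n^{3/4}q^{-3/2},\qquad cR^6,\qquad cR^9q^{3/2}n^{-5/4},$$

and each is at most $cR^3$. Thus $|\mathcal T|\leqslant(cR)^j$ in every case, as required. ∎
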